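# Sharp Regret Exponents for Online Learning in Partially Observable MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an average-cost MDP with $S$ states, $A$ actions and bias span $H$ costs regret of order $\sqrt{HSAT}$ over $T$ steps. We ask what the cost becomes when the state is seen only through a known noisy sensor. Let $\kappa$ be the $\ell_1$ norm of a left inverse of the observation kernel. We give a posterior sampling algorithm (`S-PSRL`) with Bayesian regret $\tilde O(\kappa(H+\kappa^2)S\sqrt{AT})$ for every prior. The bound needs no mixing assumption and no assumption on estimators, and it does not depend on the number of observations. It also holds for the minimax regret. We then prove lower bounds $\tilde\Omega(\kappa(H+\kappa^2)\sqrt{SAT})$ and $\tilde\Omega(\kappa S\sqrt{AT})$, so no exponent in the upper bound can be lowered. Sensor noise thus doubles the exponents of $H$ and $S$, and the optimal dependence on $\kappa$ is cubic.

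## 1 Introduction

An agent that controls an unknown system must balance exploration against exploitation, and its regret measures how well it does so. For fully observed average-cost MDPs, the best regret is $\tilde\Theta(\sqrt{HSAT})$ once $T$ is large.

Much less is known for Partially Observable MDPs (POMDPs). The agent needs the transition kernel to infer the state, and it needs the state to estimate the kernel. Jafarnia-Jahromi, Jain and Nayyar (2021) studied this problem with a known observation kernel. For general priors they obtained Bayesian regret $\tilde O(HK_2(SAT)^{2/3})$. They assumed that the sampled beliefs converge to the true ones at a prescribed rate, and that some estimator of the kernel converges at a prescribed rate with constant $K_2$. Later work reached the order $\sqrt T$ under observability and ergodicity assumptions, but did not determine the dependence on the other parameters.

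In this paper, we work in the model of Jafarnia-Jahromi et al. and replace their two assumptions by one condition on the known sensor: it has a left inverse, of norm at most $\kappa$. Without a left inverse, regret can be linear. We prove that the minimax regret $\mathcal R_T$ satisfies

$$\tilde\Omega\Big(\kappa\,(H+\kappa^2+\sqrt S)\sqrt{SAT}\Big)\;\le\;\mathcal R_T\;\le\;\tilde O\Big(\kappa\,(H+\kappa^2)\,S\sqrt{AT}\Big).$$

The upper bound holds for all $T$, and the lower bound holds under the size conditions of Theorem 2. The two sides agree up to logarithms whenever either $S$ or $H+\kappa^2$ is polylogarithmic in the other parameters. This determines each exponent.

The main step in the upper bound is a confidence set for the transition kernel. We regress the next observation on the Bayesian belief about the current state. This belief differs from the belief under the true kernel, which would normally bias the regression. We show that the accumulated bias is a sum of two martingales, in two different filtrations, so it obeys the same bound as the noise.

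### 1.1 Related Literature

**Exploration in MDPs.** The rate $\sqrt{HSAT}$ follows from the lower bound of Jaksch et al. (2010) and the upper bound of Zhang and Ji (2019). Posterior sampling was analyzed by Osband et al. (2013). Ouyang et al. (2017) proved Bayesian regret $\tilde O(HS\sqrt{AT})$ for its average-cost version. We recover that bound for every sensor with $\kappa=O(1)$.

**Learning in POMDPs.** In the average-reward setting, Xiong et al. (2022) obtain regret $\tilde O(T^{2/3})$. Russo et al. (2025a) obtain $\tilde O(\sqrt T)$ with a known, full-rank, action-dependent observation model and strictly positive transition probabilities. Their estimates involve mixing coefficients and the smallest state-visitation probability. Russo et al. (2025b) also learn the observation model, again under ergodicity. Zhang et al. (2026) study parameter recovery under a fixed ergodic behavior policy. We assume neither positivity nor ergodicity.

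For episodic problems, revealing conditions go back to Jin et al. (2020). Square-root regret is proved by Liu et al. (2022), Chen et al. (2023) and, for posterior sampling, Tang et al. (2023). These works use resets and learn the sensor as well. The upper and lower bounds of Chen et al. are linear in $\kappa$, and they leave polynomial gaps in the numbers of states and observations.

**Techniques we borrow.** Inverting the sensor to obtain unbiased moments is standard; see Russo et al. (2025a). Self-normalized confidence sets and determinant potentials follow Abbasi-Yadkori et al. (2011). Our regression weights are of the type used by He et al. (2022), and resemble $\ell_1$ Lewis weights (Cohen and Peng, 2015). The use of mutual information follows Russo and Van Roy (2016). Lemma A.1 is a version of the filter stability results of Even-Dar et al. (2007) and Golowich et al. (2022). The lower bounds adapt the tree and combination lock of Chen et al. (2023) and the moment matching of Lepski et al. (1999).

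## 2 Preliminaries

A POMDP has finite sets $\mathcal S,\mathcal A,O$ of states, actions and observations. It also has a cost $C:\mathcal S\times\mathcal A\to[0,1]$, an observation kernel $\eta(o|s)$ and a transition kernel $\theta(s'|s,a)$. We take $S=|\mathcal S|$, $A=|\mathcal A|$ and $T$ to be at least $2$, and set $\iota=\log(8SAT)$.

Let $\theta^a$ be the matrix with rows $\theta(\cdot|s,a)$. For a distribution $b\in\Delta_{\mathcal S}$, let $\eta b$ be the induced law of the observation, and let $c(b,a)=\sum_sb(s)C(s,a)$. We write $e_s$ for the unit vectors and $\|x\|_W=\sqrt{x^\top Wx}$.

**Assumption 1 (Bellman equation).** There are $J(\theta)\in\mathbb R$ and $v:\Delta_{\mathcal S}\to[0,H]$ with

$$J(\theta)+v(b)=\min_a\big\{c(b,a)+\mathbb E_\theta[v(b')\mid b,a]\big\}\qquad\text{for all }b.$$

Here $b'$ is the Bayes update of $b$ after action $a$ and the next observation.

Let $\Theta_H$ be the set of kernels satisfying Assumption 1. This is the class used by Jafarnia-Jahromi et al. Summing the Bellman equation along a trajectory shows that, for every initial law and every $n$,

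$$\Big|\min_\pi\mathbb E^\pi_\theta\sum_{t=1}^nC(s_t,a_t)-nJ(\theta)\Big|\le H,\tag{1}$$

where $\pi$ ranges over history-dependent policies. In particular, $J(\theta)$ is the optimal average cost.

**Assumption 2 (Revealing sensor).** There is $g:O\to\mathbb R^S$ with $\sum_o\eta(o|s)g(o)=e_s$ for all $s$, and $\|g(o)\|_1\le\kappa$ for all $o$.

Necessarily $\kappa\ge1$. The best $\kappa$ is computed from $\eta$ by a linear program, and it is finite exactly when the laws $\eta(\cdot|s)$ are linearly independent. If the $S$-th singular value of $\eta$ is $\sigma>0$, the pseudo-inverse gives $\kappa\le\sqrt S/\sigma$. By Assumption 2 and Pinsker's inequality,

$$\|p-q\|_1^2\le\kappa^2\|\eta p-\eta q\|_1^2\le2\kappa^2\,\mathrm{KL}(\eta p\,\|\,\eta q).\tag{2}$$

**The learning protocol.** The agent knows $\eta$ and $C$. The pair $(\theta_*,s_1)$ is drawn from a known prior on $\Theta_H\times\mathcal S$. At time $t$ the agent sees $o_t\sim\eta(\cdot|s_t)$ and chooses $a_t$. The state then moves to $s_{t+1}\sim\theta_*(\cdot|s_t,a_t)$. Costs are not observed, and there are no resets. The regret is

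$$R_T=\mathbb E\Big[\sum_{t=1}^T\big(C(s_t,a_t)-J(\theta_*)\big)\;\Big|\;\theta_*,s_1\Big],$$

and $\mathbb E[R_T]$ is the Bayesian regret. The minimax regret is

$$\mathcal R_T=\sup_{\eta,C}\ \inf_{\text{algorithm}}\ \sup_{\theta_*\in\Theta_H,\,s_1}R_T.$$

The first supremum runs over problems with at most $S$ states and $A$ actions that satisfy Assumption 2.

Assumption 2 cannot be dropped from a result that covers all priors and costs.

**Proposition 1.** *If the laws $\eta(\cdot|s)$ are linearly dependent, there are a cost function and a two-point prior on $\Theta_1$ under which every algorithm has Bayesian regret $T/2$, and no estimator of $\theta_*$ is consistent.*

Hence the estimator assumption of Jafarnia-Jahromi et al. can hold for all priors only if $\kappa<\infty$. For particular priors it may hold with a dependent sensor, and we do not treat that case.

## 3 The `S-PSRL` Algorithm

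Smoothed Posterior Sampling (`S-PSRL`) splits time into $K=\lceil T/\ell\rceil$ episodes of length $\ell=\lceil\sqrt{T/(SA)}\rceil$. The last episode may be shorter. Episode $k$ starts at time $t_k$ and has length $T_k$, and we put $t_{K+1}=T+1$.

> **Algorithm 1: `S-PSRL`.** For $k=1,\dots,K$:
>
> 1. Before seeing $o_{t_k}$, draw $\theta_k$ from the posterior of $\theta_*$ given all earlier actions and observations.
> 2. Set $\tilde\theta_k(s'|s,a)=(1-\frac1T)\,\theta_k(s'|s,a)+\frac1{ST}$.
> 3. By backward induction, compute an optimal deterministic $T_k$-step policy $\pi_k$ for $\tilde\theta_k$ with a uniform initial state.
> 4. Follow $\pi_k$ until the episode ends.

Unlike `PSRL-POMDP` of Jafarnia-Jahromi et al., the algorithm keeps no pseudo-counts and solves only finite-horizon problems. It uses neither $H$ nor $\kappa$. The smoothing in step 2 lets the policy recover when the system enters a state that $\theta_k$ considers impossible. We make no claim of computational efficiency.

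Let $\mathcal G_t$ be generated by $o_1,\dots,o_{t-1}$ and the samples $\theta_k$ with $t_k\le t$. Let $\mathcal F_t$ be generated by $\mathcal G_t$ and $o_t$, and let $\mathcal F_0$ be trivial. The samples use only past observations and fresh randomness. Therefore

$$\theta_k\text{ and }\theta_*\text{ have the same conditional law given }\mathcal F_{t_k-1}.\tag{3}$$

## 4 Upper Bound

**Theorem 1.** *Under Assumptions 1 and 2, for every prior and every $T$, `S-PSRL` satisfies*

$$\mathbb E[R_T]\le c\,\kappa\,(H+\kappa^2\iota^2)\,S\sqrt{AT}\;\iota,$$

*where $c$ is an absolute constant.*

**Corollary 1.** *The minimax regret $\mathcal R_T$ obeys the same bound.*

### 4.1 Proof of Theorem 1

Define the true belief and the Bayesian belief by

$$b_t=\mathbb P(s_t=\cdot\mid\mathcal F_t,\theta_*),\qquad\bar b_t=\mathbb P(s_t=\cdot\mid\mathcal F_t).$$

Let $\mathcal T_k$ consist of the times of episode $k$ other than its last. Put

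$$\tau=\lceil32\kappa^2\iota\rceil\lceil\log_2T\rceil,\qquad L=H+\tau+2.$$

The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *We have $\mathbb E[R_T]\le L(K+2+2R_1+R_2)$, where*

$$R_1=\sum_{t=1}^T\mathbb E\|b_t-\bar b_t\|_1,\qquad R_2=\sum_{k}\sum_{t\in\mathcal T_k}\mathbb E\big\|\bar b_t^\top(\theta_*^{a_t}-\theta_k^{a_t})\big\|_1.$$

**Lemma 2.** $R_1\le3\kappa S\sqrt{AT\iota}$.

To bound $R_2$ we build an estimator, which appears only in the analysis. For $t\in\mathcal T_k$ and $o\in O$, let $a_t^o$ and $\bar b_t^o$ be the values that $a_t$ and $\bar b_t$ would take if $o_t=o$. Both are $\mathcal G_t$-measurable. If $o$ has conditional probability zero, use a fixed action and a fixed distribution.

Start from $V_1^a=I$ and $N_1^a=0$. For $t\in\mathcal T_k$ define

$$w_t^a(o)=\frac{\mathbb 1(a_t^o=a)\,\bar b_t^o}{\|\bar b_t^o\|_{(V_k^a)^{-1}}},\qquad w_t^a=w_t^a(o_t),\qquad\psi_t^a(s)=\sum_o\eta(o|s)\,w_t^a(o),$$

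$$Q_t^a=\frac12w_t^a(w_t^a)^\top+\frac1{2\kappa}\sum_s|g_s(o_t)|\,\psi_t^a(s)\psi_t^a(s)^\top.$$

At the end of the episode, update

$$V_{k+1}^a=V_k^a+\sum_{t\in\mathcal T_k}w_t^a\bar b_t^\top,\qquad N_{k+1}^a=N_k^a+\sum_{t\in\mathcal T_k}Q_t^a.$$

All increments are symmetric and positive semidefinite.

The normalization gives $\sum_a\|w_t^a(o)\|^2_{(V_k^a)^{-1}}=1$ for every $o$, including observations that did not occur. By Jensen's inequality,

$$\sum_a\operatorname{tr}\big((V_k^a)^{-1}Q_t^a\big)\le1,\qquad\text{and hence}\qquad Q_t^a\preceq V_k^a.\tag{4}$$

In operator norm, $\|w_t^a\bar b_t^\top\|\le\|V_k^a\|^{1/2}$. Thus $\|V_{k+1}^a\|^{1/2}\le\|V_k^a\|^{1/2}+T_k/2$, and

$$I\preceq V_k^a\preceq(1+T)^2I.\tag{5}$$

Set $\Lambda=3S\iota$, $\beta=73\kappa\sqrt\Lambda$ and $W_k^a=N_k^a+\Lambda V_k^a$. Define the estimator, its width, and the confidence set:

$$\hat\theta_k^a=(V_k^a)^{-1}\sum_{j<k}\sum_{t\in\mathcal T_j}w_t^a\,g(o_{t+1})^\top,\qquad\operatorname{wid}_k(b,a)=\big\|(V_k^a)^{-1}b\big\|_{W_k^a},$$

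$$B_k=\big\{\theta:\ \|b^\top(\theta^a-\hat\theta_k^a)\|_1\le\beta\operatorname{wid}_k(b,a)\text{ for all }b,a\big\}.$$

The last step of each episode is omitted, so $B_k$ is $\mathcal F_{t_k-1}$-measurable. The following is the key lemma.

**Lemma 3.** *For every $k$, $\mathbb P(\theta_*\notin B_k)\le1/T$.*

*Proof.* Fix $a$ and drop it from the superscripts. For $x\in\mathbb R^S$ let

$$Z_t(x)=\sum_sg_s(o_t)\,x(s)\,\psi_t(s).$$

For deterministic $x,y\in\{\pm1\}^S$, consider the following increments, taken to be zero at the last step of each episode:

$$\begin{aligned}
\xi_t^{1}(y)&=w_t\big(g(o_{t+1})^\top y-(\theta_*y)(s_t)\big),\\
\xi_t^{2}(x)&=w_t\,x(s_t)-Z_t(x),\\
\xi_t^{3}(x)&=Z_t(x)-w_t\,\bar b_t^\top x.
\end{aligned}$$

Each is a martingale difference sequence in its own filtration.

- Condition on $(\mathcal F_t,s_{1:t},\theta_*)$. If $w_t\ne0$ then $a_t=a$, so $g(o_{t+1})^\top y$ has mean $(\theta_*y)(s_t)$. Thus $\xi_t^1$ has mean zero.
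- Condition on $(\mathcal G_t,s_{1:t})$. Both $w_tx(s_t)$ and $Z_t(x)$ have mean $x(s_t)\psi_t(s_t)$. Thus $\xi_t^2$ has mean zero.
- Condition on $\mathcal G_t$ alone. By the previous point and the definition of $\bar b_t$, the vectors $Z_t(x)$, $w_tx(s_t)$ and $w_t\bar b_t^\top x$ have the same mean. Thus $\xi_t^3$ has mean zero.

In each case the increment is measurable for the same conditioning at time $t+1$. For $\xi^3_t$ this is because $Z_t(x)$ involves no hidden state.

By Cauchy–Schwarz, $|u^\top w_t|\le\sqrt2\|u\|_{Q_t}$ and $|u^\top Z_t(x)|\le\sqrt2\kappa\|u\|_{Q_t}$ for all $u$. So each increment satisfies $\xi\xi^\top\preceq9\kappa^2Q_t$. By (4) and (5), Lemma B.1 applies to $\xi/(3\kappa)$ and gives

$$\Big\|\sum_{t<t_k}\xi_t^i\Big\|_{W_k^{-1}}\le24\kappa\sqrt\Lambda.\tag{6}$$

A union bound over $i$, $a$ and the sign vectors shows that (6) fails with probability at most

$$3A\,2^S\big(18(1+T)^{3/2}\big)^Se^{-\Lambda}\le1/T.$$

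Outside this event, convexity extends (6) to all $x\in[-1,1]^S$ at once. We may therefore take $x=\theta_*y$. Then

$$V_k(\hat\theta_k-\theta_*)y=\sum_{t<t_k}\big(\xi_t^1(y)+\xi_t^2(x)+\xi_t^3(x)\big)-x.$$

The $W_k^{-1}$-norm of the right side is at most $72\kappa\sqrt\Lambda+\sqrt{S/\Lambda}\le\beta$. Hence $|b^\top(\hat\theta_k-\theta_*)y|\le\beta\|V_k^{-1}b\|_{W_k}$. Maximizing over $y$ proves the lemma. ∎

The matrices $N_k^a$ can be much larger than $V_k^a$, because they include observations that did not occur. The widths still have a small sum, as shown in Appendix B. Let

$$Y_k=\sum_{t\in\mathcal T_k}\|\bar b_t\|_{(V_k^{a_t})^{-1}},\qquad\Gamma=4SA\iota.$$

**Lemma 4.** *On every sample path, at most $\Gamma$ episodes have $Y_k>1$, and*

$$\sum_{k:\,Y_k\le1}\ \sum_{t\in\mathcal T_k}\operatorname{wid}_k(\bar b_t,a_t)\le\sqrt{\Gamma(\Lambda\Gamma+2T)}.$$

We can now finish the proof. If $T<S^2A\iota^2$, the trivial bound $R_T\le T$ suffices, so assume the opposite.

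By (3) and Lemma 3, each of $\theta_*$ and $\theta_k$ lies outside $B_k$ with probability at most $1/T$. When both lie in $B_k$, the summand of $R_2$ is at most $2\beta\operatorname{wid}_k(\bar b_t,a_t)$. It is always at most $2$. Lemma 4 gives

$$R_2\le4+2\ell\Gamma+2\beta\sqrt{\Gamma(\Lambda\Gamma+2T)}.$$

Here $\Lambda\Gamma=12S^2A\iota^2\le12T$ and $\ell\le2\sqrt{T/(SA)}$, so $R_2=O(\kappa S\sqrt{AT}\,\iota)$. Since $K\le\sqrt{SAT}+1$, Lemmas 1 and 2 give the theorem. ∎

## 5 Lower Bounds

**Theorem 2.** *There are absolute constants $c,c_0>0$ with the following property. Let $\iota_0=\log(\kappa HSA)$, and suppose that*

$$\kappa,A\ge c_0,\qquad H\ge\max\{1,c_0\iota_0\},\qquad S\ge c_0\iota_0^5,\qquad T\ge(\kappa HSA)^{c_0}.$$

*Then*

$$\text{(a)}\quad\mathcal R_T\ge c\,\kappa(H+\kappa^2)\sqrt{SAT/\iota_0},\qquad\qquad\text{(b)}\quad\mathcal R_T\ge c\,\frac{\kappa S\sqrt{AT}}{\log^2S}.$$

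*Each bound also holds for the Bayesian regret of every algorithm under a suitable prior.*

With $S$ polylogarithmic, part (a) shows that the factor $\kappa(H+\kappa^2)\sqrt{AT}$ in Theorem 1 is optimal. With $\kappa$ constant and $H$ logarithmic, part (b) shows that the factor $S\sqrt{AT}$ is optimal.

### 5.1 Proof Sketch of Theorem 2

The full proof is in Appendix C.

For (a), one of about $SA$ state-action pairs creates a hidden token with probability $\epsilon$. The token is useful only if the agent carries it through a combination lock of logarithmic length. Guessing the whole combination is too unlikely to help, so the agent must find the token through the sensor. This takes about $\kappa^2/\epsilon^2$ trials per pair, and a token with $\epsilon\approx\kappa\sqrt{SA/T}$ stays hidden.

The regret is then about $\epsilon T$ times the value of a token. In one model, a token earns about $H$ cost-free steps. In a second model, it removes a fault that would last about $\kappa^2$ steps. A repair action keeps the span of the second model small, but the agent cannot tell when to use it.

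For (b), the agent must guess a hidden bit. The value of a state-action pair is then governed by the $\ell_1$ norm of a vector of about $S$ small biases. With moment-matched priors, comparing these norms takes about $\kappa^2S/\epsilon^2$ samples per pair.

## 6 Conclusions

With a known revealing sensor, a bounded solution of the Bellman equation suffices for regret $\tilde O(\kappa(H+\kappa^2)S\sqrt{AT})$, and none of these exponents can be lowered. When $S$ and $H+\kappa^2$ are both large, our bounds still differ by a factor $\min\{\sqrt S,\,H+\kappa^2\}$, up to logarithms. We leave that gap open, along with the sharp exponents for an unknown sensor.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai (2023). Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.
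- M. Cohen, R. Peng (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- E. Even-Dar, S. Kakade, Y. Mansour (2007). The value of observation for monitoring dynamic systems. *IJCAI*.
- N. Golowich, A. Moitra, D. Rohatgi (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
- J. He, D. Zhou, T. Zhang, Q. Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- M. Jafarnia-Jahromi, R. Jain, A. Nayyar (2021). Online learning for unknown partially observable MDPs. arXiv:2102.12661.
- T. Jaksch, R. Ortner, P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*.
- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
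- Q. Liu, A. Chung, C. Szepesvári, C. Jin (2022). When is partially observable reinforcement learning not scary? arXiv:2204.08967.
- I. Osband, D. Russo, B. Van Roy (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.
- Y. Ouyang, M. Gagrani, A. Nayyar, R. Jain (2017). Learning unknown Markov decision processes: a Thompson sampling approach. *NeurIPS*.
- A. Russo, A. M. Metelli, M. Restelli (2025a). Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. *AISTATS*.
- A. Russo, A. M. Metelli, M. Restelli (2025b). Spectral learning for infinite-horizon average-reward POMDPs. *NeurIPS*.
- D. Russo, B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- D. Tang, D. Ye, R. Jain, A. Nayyar, P. Nuzzo (2023). Posterior sampling-based online learning for episodic POMDPs. arXiv:2310.10107.
- Y. Xiong, N. Chen, X. Gao, X. Zhou (2022). Sublinear regret for learning POMDPs. arXiv:2107.03635.
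- J. Zhang, S. Amin, J. Zhang, P. Jaillet (2026). From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575.
- Z. Zhang, X. Ji (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*.

## Appendix A. Regret Decomposition

Fix a kernel whose entries are all at least $1/(ST)$, and a deterministic policy. For an initial law $q$, let $P_q$ be the law of the observations. Let $q^{(n)}$ be the conditional law of the state after $n$ transitions, given the $n$ observations that precede them. We write $P_s$ and $\mathbb E_s$ when $q=e_s$.

**Lemma A.1.** *If $p\ge1/(ST)$ entrywise, then $\mathbb E_s\|e_s^{(\tau)}-p^{(\tau)}\|_1\le1/T$ for every $s$.*

*Proof.* Let $\rho_n\le2$ be the supremum of $\mathbb E_s\|e_s^{(n)}-p^{(n)}\|_1$ over states, policies and such $p$. For every sequence $\omega$ of $n$ observations, Bayes' rule gives

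$$P_q(\omega)\big(q^{(n)}-p^{(n)}\big)=\sum_sq(s)P_s(\omega)\big(e_s^{(n)}-p^{(n)}\big).$$

The right side vanishes for $q=p$, so we may replace $q(s)$ by $q(s)-p(s)$ in it. Summing norms over $\omega$ yields $\mathbb E_q\|q^{(n)}-p^{(n)}\|_1\le\rho_n\|q-p\|_1$.

Since $p^{(t)}\ge1/(ST)$ for every $t$, we can apply this conditionally at time $t$:

$$\mathbb E_s\|e_s^{(n)}-p^{(n)}\|_1\le\rho_{n-t}\,\mathbb E_s\|e_s^{(t)}-p^{(t)}\|_1.\tag{7}$$

Next, $P_s\le ST\cdot P_p$, so $\mathrm{KL}(P_s\|P_p)\le\iota$. The chain rule and (2) give

$$\sum_{t<n}\mathbb E_s\|e_s^{(t)}-p^{(t)}\|_1^2\le2\kappa^2\iota.$$

For $n_0=\lceil32\kappa^2\iota\rceil$, some $t<n_0$ therefore has $\mathbb E_s\|e_s^{(t)}-p^{(t)}\|_1\le1/4$. By (7), $\rho_{n_0}\le1/2$. By (7) again, $\rho_{jn_0}\le2^{-j}$. Take $j=\lceil\log_2T\rceil$. ∎

Let $t$ belong to episode $k$. Define $\alpha_t(s)$ as the expected cost of the remaining $n=t_{k+1}-t$ steps under $\tilde\theta_k$, when $s_t=s$ and $\pi_k$ continues from the observations $o_{t_k},\dots,o_{t-1}$. This vector is $\mathcal G_t$-measurable.

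**Lemma A.2.** $|\alpha_t(s)-nJ(\theta_k)|\le L$ for every $s$.

*Proof.* Couple the kernels $\theta_k$ and $\tilde\theta_k$. Under any policy, their expected costs over $n\le\ell$ steps differ by at most $n^2/T\le1$. By (1), the optimal $n$-step cost under $\tilde\theta_k$, from any initial law, is within $H+1$ of $nJ(\theta_k)$. This proves the lower bound on $\alpha_t(s)$.

The upper bound is trivial if $n\le\tau$. Otherwise, let $p$ be the law of $s_t$ given $o_{t_k},\dots,o_{t-1}$ in the model used to compute $\pi_k$. It is defined on every possible history, and $p\ge1/(ST)$. After $\tau$ more steps, the continuation of $\pi_k$ is optimal for $p^{(\tau)}$. Taking expectations under $\tilde\theta_k$ and using Lemma A.1,

$$\begin{aligned}
\alpha_t(s)&\le\tau+\mathbb E_s\langle e_s^{(\tau)},\alpha_{t+\tau}\rangle\\
&\le\tau+\mathbb E_s\langle p^{(\tau)},\alpha_{t+\tau}\rangle+\ell/T\\
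&\le\tau+(n-\tau)J(\theta_k)+H+2.\qquad∎
\end{aligned}$$

**Proof of Lemma 1.** The true and sampled models have the same sensor. So for $t\in\mathcal T_k$,

$$\mathbb E[\alpha_t(s_t)]=\mathbb E\big[C(s_t,a_t)+(\tilde\theta_k^{a_t}\alpha_{t+1})(s_t)\big],\qquad\mathbb E[\alpha_{t+1}(s_{t+1})]=\mathbb E\big[(\theta_*^{a_t}\alpha_{t+1})(s_t)\big].$$

Here $\alpha_{t+1}$ is $\mathcal F_t$-measurable. At the last step of the episode, $\mathbb E[\alpha_t(s_t)]=\mathbb E[C(s_t,a_t)]$. Telescoping, and conditioning on $(\mathcal F_t,\theta_*)$, gives

$$\mathbb E\sum_{t=t_k}^{t_{k+1}-1}C(s_t,a_t)=\mathbb E[\alpha_{t_k}(s_{t_k})]+\sum_{t\in\mathcal T_k}\mathbb E\big[b_t^\top(\theta_*^{a_t}-\tilde\theta_k^{a_t})\alpha_{t+1}\big].$$

By Lemma A.2 and (3), the first term is at most $T_k\mathbb E[J(\theta_*)]+L$.

In the sum we may subtract a constant from $\alpha_{t+1}$, because both kernels are stochastic. By Lemma A.2, each summand is then at most

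$$L\,\mathbb E\big\|b_t^\top(\theta_*^{a_t}-\tilde\theta_k^{a_t})\big\|_1\le L\,\mathbb E\Big[\big\|\bar b_t^\top(\theta_*^{a_t}-\theta_k^{a_t})\big\|_1+2\|b_t-\bar b_t\|_1+\frac2T\Big].$$

Summing over episodes proves the lemma. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 2

Let $p_t=\mathbb P(s_t=\cdot\mid\mathcal G_t,\theta_*)$ and $\bar p_t=\mathbb P(s_t=\cdot\mid\mathcal G_t)$. The beliefs $b_t$ and $\bar b_t$ are their updates by $o_t$. The triangle inequality gives

$$\mathbb E\big[\|b_t-\bar b_t\|_1\mid\mathcal G_t,\theta_*\big]\le\|p_t-\bar p_t\|_1+\|\eta p_t-\eta\bar p_t\|_1\le2\|p_t-\bar p_t\|_1.$$

By (2) and the chain rule for mutual information,

$$\sum_t\mathbb E\|p_t-\bar p_t\|_1^2\le2\kappa^2\sum_tI(\theta_*;o_t\mid\mathcal G_t)\le2\kappa^2I(\theta_*;\mathcal F_T,s_{1:T}).$$

For the complete data $(\mathcal F_T,s_{1:T})$, the state $s_1$ and the $S^2A$ transition counts form a sufficient statistic for $\theta_*$. This statistic takes at most $S\,T^{S^2A}$ values, so the mutual information is at most $S^2A\iota$. Cauchy–Schwarz gives $R_1\le2\sqrt{2\kappa^2S^2A\iota T}$. ∎

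### B.2 A Self-Normalized Bound

**Lemma B.1.** *Let $(\xi_t)_{t\le T}$ be martingale differences in $\mathbb R^S$, and let $\Lambda\ge1$. Let $V_t$ be predictable and nondecreasing, with $I\preceq V_t\preceq(1+T)^2I$. Suppose that $\xi_t\xi_t^\top\preceq Q_t\preceq V_t$. Put*

$$M_n=\sum_{t\le n}\xi_t,\qquad W_n=\sum_{t\le n}Q_t+\Lambda V_n.$$

*With probability at least $1-(18(1+T)^{3/2})^Se^{-\Lambda}$, we have $\|M_n\|_{W_n^{-1}}\le8\sqrt\Lambda$ for all $n\le T$.*

*Proof.* Take a net $\mathcal U$ of the Euclidean unit ball with radius $(1+T)^{-3/2}/6$ and at most $(18(1+T)^{3/2})^S$ points. For $u\in\mathcal U$ put $z_t=\mathbb 1(\|u\|_{V_t}\le\frac12)\,u^\top\xi_t$.

Then $|z_t|\le\frac12$, the product $\prod_t(1+z_t)$ is a nonnegative martingale, and $\log(1+z_t)\ge z_t-z_t^2$. We apply Ville's inequality and a union bound, and use that $V_t$ is nondecreasing. With the stated probability,

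$$u^\top M_n\le\|u\|_{W_n}^2+\Lambda\qquad\text{for all }n\text{ and all }u\in\mathcal U\text{ with }\|u\|_{V_n}\le\tfrac12.$$

Fix $n$ with $M_n\neq0$, and set $u_0=\frac{\sqrt\Lambda}3W_n^{-1}M_n/\|M_n\|_{W_n^{-1}}$. We have $\Lambda I\preceq W_n\preceq\Lambda(1+T)^3I$. So $u_0$ lies in the unit ball, and some $u\in\mathcal U$ satisfies $\|u-u_0\|_{W_n}\le\sqrt\Lambda/6$.

For this $u$, we have $\|u\|_{W_n}\le\sqrt\Lambda/2$ and hence $\|u\|_{V_n}\le\frac12$. Therefore

$$\tfrac{\sqrt\Lambda}6\|M_n\|_{W_n^{-1}}\le u^\top M_n\le\tfrac54\Lambda.\qquad∎$$

### B.3 Proof of Lemma 4

Let $V_k,N_k,W_k$ be the block-diagonal matrices with blocks $V_k^a,N_k^a,W_k^a$. Let $\phi_t\in\mathbb R^{SA}$ equal $\bar b_t$ in block $a_t$ and zero elsewhere, and put $\omega_t=\|\phi_t\|_{V_k^{-1}}$. Then

$$D_k:=V_{k+1}-V_k=\sum_{t\in\mathcal T_k}\phi_t\phi_t^\top/\omega_t.$$

The matrix $X_k=V_k^{-1/2}D_kV_k^{-1/2}$ has trace $Y_k$, so $\det(I+X_k)\ge1+Y_k$. By (5),

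$$\sum_k\min\{1,Y_k\}\le2\sum_k\log(1+Y_k)\le2\log\det V_{K+1}\le\Gamma.\tag{8}$$

This proves the first claim.

If $Y_k\le1$, then $X_k\preceq2(I-(I+X_k)^{-1})$. Equivalently, $V_k^{-1}D_kV_k^{-1}\preceq2(V_k^{-1}-V_{k+1}^{-1})$. Put $E_k=\operatorname{tr}\big(N_k(V_k^{-1}-V_{k+1}^{-1})\big)$, which is nonnegative for every $k$. Cauchy–Schwarz with weights $\omega_t$ gives

$$\Big(\sum_{t\in\mathcal T_k}\|V_k^{-1}\phi_t\|_{W_k}\Big)^2\le Y_k\operatorname{tr}\big(W_kV_k^{-1}D_kV_k^{-1}\big)\le Y_k(\Lambda Y_k+2E_k).$$

Summation by parts, with $N_1=0$ and (4), gives

$$\sum_{k=1}^KE_k\le\sum_{k=1}^K\operatorname{tr}\big((N_{k+1}-N_k)V_{k+1}^{-1}\big)\le T.$$

Now apply Cauchy–Schwarz over the episodes with $Y_k\le1$, and use (8). ∎

## Appendix C. Proofs of Section 5

We bound Bayesian regret from below, so it is enough to consider deterministic algorithms. All implied constants are absolute, and $c_0$ is chosen last.

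### C.1 The Sensor and the Span

Let $\gamma=2/\kappa\le1/16$ and $\mu=(1-\gamma)/3$. A state is a pair $(x,z)$, with a position $x$ and a hidden value $z\in\{0,1,2\}$. The observation is $(x,y)$, where $y\in\{0,1,2\}$ has probability $\mu+\gamma\mathbb 1(y=z)$. Assumption 2 holds with

$$g(x,y)=e_x\otimes(e_y-\mu\mathbf 1)/\gamma.$$

For a law $q$ of $z$, let $P_q(y)=\mu+\gamma q(y)$, and let $q^y$ be the posterior after reading $y$.

**Lemma C.1.** *There is an absolute $c_1\ge1$ such that, for all laws $q,\tilde q$, with $u=q(0)-\tilde q(0)$ and $r=q(2)-\tilde q(2)$:*

1. $q^y(2)\le1.2\,q(2)$;
2. $\mathrm{KL}(P_q\|P_{\tilde q})\le c_1\gamma^2(u^2+r^2)$;
3. $\mathbb E_{y\sim P_q}\big(q^y(0)-\tilde q^y(0)\big)^2\le u^2+c_1\gamma^2(u^2+r^2)$.

*Proof.* Part 1 holds because $(\mu+\gamma)/\mu\le1.2$. Part 2 follows from $\mathrm{KL}\le\chi^2\le\gamma^2\|q-\tilde q\|_2^2/\mu$.

For part 3, put

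$$F_y(q)=q^y(0)-q(0)=\gamma\,q(0)\,\frac{\mathbb 1(y=0)-q(y)}{P_q(y)}.$$

This function is $O(\gamma)$ in size, is $O(\gamma)$-Lipschitz, and satisfies $\sum_yP_q(y)F_y(q)=0$. So $F_y(q)-F_y(\tilde q)$ has size $O(\gamma\|q-\tilde q\|_2)$. Its mean under $P_q$ is

$$\sum_y\big(P_{\tilde q}(y)-P_q(y)\big)F_y(\tilde q)=O(\gamma^2\|q-\tilde q\|_2).$$

Expanding the square proves part 3. ∎

Let $v_\rho$ be the optimal cost on $\Delta_{\mathcal S}$ with discount factor $\rho<1$. We verify Assumption 1 by the standard vanishing discount argument.

**Lemma C.2.** *If $\sup v_\rho-\inf v_\rho\le H$ for all $\rho$, then $\theta\in\Theta_H$. This holds if, from every belief and under every policy, the process restarts from one fixed law at an observable time of mean at most $H/2$.*

*Proof.* The pair $\big((1-\rho)\inf v_\rho,\ v_\rho-\inf v_\rho\big)$ lies in $[0,1]\times[0,H]^{\Delta_{\mathcal S}}$, which is compact for pointwise convergence. At each belief, the discounted Bellman equation involves finitely many values of $v_\rho$. Hence any cluster point as $\rho\to1$ satisfies Assumption 1.

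For the second claim, let $\sigma$ be the number of steps before the restart, and $v_0$ the optimal discounted cost from the restart. Both the cost before the restart and $(1-\rho^\sigma)v_0$ lie in $[0,\sigma]$. So $|v_\rho(b)-v_0|\le H/2$ for every $b$. ∎

### C.2 Two Lock Models

Choose $d$ with $S/24<2^d\le S/12$. Let $m$ be the least integer with $0.72^{m-1}\le\gamma^4/H$, and put $D=d+1+m=O(\iota_0)$.

The positions form a complete binary tree with $2^d$ leaves, followed by cells $1,\dots,m$. Each action carries a bit, which selects the child at an internal node. Every leaf leads to cell $1$, and cell $i<m$ leads to cell $i+1$. Two actions, one for each bit, are called *repairs*. The others are *ordinary*, and they include both bits. The initial state is $(\text{root},0)$.

A *key* $\mathsf k$ consists of a leaf, an ordinary action, and bits $\mathsf k_1,\dots,\mathsf k_m$. The leaf and the action form the *key pair*. There are $M=2^d(A-2)\ge SA/48$ possible key pairs. The prior is uniform over keys.

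**Model I.** Add a resting position, and let $B=H/4$. The cost is $0$ at rest and $1$ elsewhere. Repairs have no special effect.

- Playing the key pair sets the next $z$ to $2$ with probability $\epsilon$.
- At cell $i<m$, the value $z=2$ is kept if the bit played is $\mathsf k_i$.
- In all other cases, the next $z$ is $0$.
- From cell $m$, the process goes to rest with probability $1$ if $z=2$ and the bit is $\mathsf k_m$, and with probability $1/B$ otherwise. If it does not go to rest, it goes to the root.
- From rest, it goes to the root with probability $1/B$ at each step.

The mean time to return to $(\text{root},0)$ is at most $D+B\le H/2$. By Lemma C.2, the model is in $\Theta_H$.

**Model II.** We use this model only when $\kappa^2\ge H$. Put $\lambda=4c_1\gamma^2$. Since $\kappa^2\ge c_0\iota_0$, we have $\lambda D\le1/24$ for large $c_0$.

Cell $m$ leads to the root. A value $z\ne0$ is a *fault*. The cost is $1$ if there is a fault or the action is a repair, and $0$ otherwise.

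- If $z=0$ and an ordinary action is played at a leaf, a fault appears with probability $\epsilon$. It has value $2$ at the key pair and value $1$ elsewhere. Faults appear in no other way.
- An existing fault is removed with probability $1$ by a repair. Under an ordinary action it disappears spontaneously with probability $\lambda$.
- A surviving fault of value $2$ keeps that value at cell $i<m$ if the bit is $\mathsf k_i$. It is removed at cell $m$ if the bit is $\mathsf k_m$.
- Every other surviving fault takes the value $1$.

Let $v_{\min}=\min_xv_\rho(e_{(x,0)})$. Repairs lead from any belief to any prescribed $(x,0)$ within $2D$ steps, so $v_\rho\le v_{\min}+2D$. Every step before the first time with $z=0$ has the maximal cost, so $v_\rho\ge v_{\min}$. By Lemma C.2, the model is in $\Theta_{2D}\subseteq\Theta_H$.

Both models have at most $3(2^{d+1}+m)\le S$ states.

### C.3 The Key Stays Hidden

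Let $\mathbb P_{\mathsf k}$ be the law of the observed history under key $\mathsf k$. Let $\mathbb P_0$ be its law in the same model with no key pair. Write $\operatorname{avg}$ for the average over keys, and $N$ for the number of plays of the key pair.

Set $\epsilon=c_2\kappa\sqrt{DM/T}$, where $c_2$ is the small constant of the next lemma. For large $c_0$, the condition on $T$ ensures

$$\epsilon B\le1,\qquad1.2^m\epsilon\le\tfrac12,\qquad\epsilon\le\frac{\lambda^3}{8D},\qquad\epsilon T\ge8D.\tag{9}$$

**Lemma C.3.** *For a small enough absolute $c_2$, both models satisfy $\operatorname{avg}\mathbb E_{\mathsf k}[N]\le T/(4D)$.*

*Proof.* Let $q_t^0$ and $q_t^{\mathsf k}$ be the laws of $z_t$, without and with the key, given the history up to $x_t$ but not $y_t$. Put

$$r_t=q_t^{\mathsf k}(2),\qquad u_t=q_t^0(0)-q_t^{\mathsf k}(0).$$

Note that $q_t^0(2)=0$. Write $\bar{\mathbb E}=\operatorname{avg}\mathbb E_0$, and let $\chi_t$ indicate that $x_t$ is cell $m$.

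Outside the cells, $r_t=0$. At cell $i$, Lemma C.1 gives $r_t\le1.2^{i-1}\epsilon$. Moreover, $r_t=0$ there unless the latest leaf, its action and the following $i-1$ bits all agree with the key. Under $\mathbb P_0$ the history is independent of the key, so this agreement has probability at most $2^{-(i-1)}/M$.

Each cell is visited at most $2T/D$ times. With $G=2T\epsilon^2/(DM)$, we obtain

$$\sum_t\bar{\mathbb E}[r_t^2]\le4G,\qquad\sum_t\bar{\mathbb E}[\chi_tr_t^2]\le0.72^{m-1}G\le\gamma^4G/H.\tag{10}$$

By the chain rule and Lemma C.1, the readings $y_t$ contribute at most $c_1\gamma^2\sum_t\bar{\mathbb E}[u_t^2+r_t^2]$ to $\operatorname{avg}\mathrm{KL}(\mathbb P_0\|\mathbb P_{\mathsf k})$.

*Model I.* Here $u_t=r_t$. The position is informative only on leaving cell $m$. The two probabilities of going to rest are $1/B$ and $1/B+r'(1-1/B)$, where $0\le r'\le1.2r_t\le\frac12$. The $\chi^2$ bound on their divergence is at most $2B(r')^2\le3Br_t^2$. By (10), the total divergence is $O(\gamma^2G)$.

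*Model II.* Here the positions are determined by the actions. Let $u_t^+$ be the value of $u_t$ after both laws are updated by $y_t$. A repair gives $u_{t+1}=0$. For an ordinary action, the transition rules give

$$|u_{t+1}|\le(1-\lambda)|u_t^+|+1.2\chi_tr_t.$$

By convexity, $u_{t+1}^2\le(1-\lambda)(u_t^+)^2+2\chi_tr_t^2/\lambda$. Part 3 of Lemma C.1 now yields

$$\bar{\mathbb E}[u_{t+1}^2]\le\Big(1-\frac\lambda2\Big)\bar{\mathbb E}[u_t^2]+\frac\lambda2\bar{\mathbb E}[r_t^2]+\frac2\lambda\bar{\mathbb E}[\chi_tr_t^2].$$

Summing from $u_1=0$ and using (10) gives $\sum_t\bar{\mathbb E}[u_t^2]\le5G$. The total divergence is again $O(\gamma^2G)$.

Finally, $\gamma^2G=8c_2^2$. For small $c_2$, Pinsker's and Jensen's inequalities give $\operatorname{avg}\mathrm{TV}(\mathbb P_0,\mathbb P_{\mathsf k})\le1/16$. We have $N\le2T/D$ and $\bar{\mathbb E}[N]\le2T/(DM)$. Since $M\ge16$, the lemma follows. ∎

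### C.4 Proof of Theorem 2(a)

**Model I.** Without a key, every policy has average cost $J_0=D/(D+1)$. Define $\Phi=-j/(D+1)$ at tree nodes and cells that are $j$ steps from the root, and $\Phi=-BJ_0$ at rest. Without a key, direct substitution gives

$$C(s_t,a_t)-J_0=\Phi(x_t)-\mathbb E[\Phi(x_{t+1})\mid s_t,a_t].$$

With a key, the conditional mean of $\Phi(x_{t+1})$ changes only when $z=2$ passes cell $m$, and it then drops by at most $B$. The expected number of such passages is at most $\epsilon\mathbb E_{\mathsf k}[N]$. Also $\Phi\le0=\Phi(x_1)$. So the expected total cost is at least $TJ_0-\epsilon B\,\mathbb E_{\mathsf k}[N]$.

Always following the key has average cost

$$\frac D{D+1+\epsilon(B-1)}\le J_0-\frac{\epsilon B}{2D},$$

where we used $\epsilon B\le1$ and $B,D\ge7$. By Lemma C.3, the Bayesian regret is at least

$$\frac{\epsilon BT}{4D}=\Omega\big(\kappa H\sqrt{SAT/\iota_0}\big).$$

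This proves (a) when $H\ge\kappa^2$.

**Model II.** Fix the key. Let $f_t^-$ and $f_t$ be the conditional probabilities of a fault under that key, before and after reading $y_t$. Part 3 of Lemma C.1, with $\tilde q=e_0$, gives

$$\mathbb E_{\mathsf k}[f_t^2]\le(1+\lambda/2)\,\mathbb E_{\mathsf k}[(f_t^-)^2].$$

Also $f_{t+1}^-\le(1-\lambda)f_t+\epsilon$, so $(f_{t+1}^-)^2\le(1-\lambda)f_t^2+\epsilon^2/\lambda$. Induction from $f_1^-=0$ gives $\mathbb E_{\mathsf k}[(f_t^-)^2]\le2\epsilon^2/\lambda^2$. Hence $\mathbb E_{\mathsf k}[f_t^2]\le4\epsilon^2/\lambda^2$.

Let $\mathcal C$ be the expected total cost, averaged over keys. We count the faults created with value $1$. A leaf visit creates one with probability $\epsilon$, unless the key pair is played or the step has cost $1$. By Lemma C.3, their expected number is at least

$$\epsilon\Big(\lfloor T/D\rfloor-\frac T{4D}-\mathcal C\Big)\ge\epsilon\Big(\frac T{2D}-\mathcal C\Big).$$

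Each of these faults disappears spontaneously, is repaired, or remains at the end. The expected number of spontaneous removals is at most $\lambda\mathcal C$. For repairs, use

$$f_t\,\mathbb 1(a_t\text{ is a repair})\le\lambda\,\mathbb 1(a_t\text{ is a repair})+\frac{f_t^2}{4\lambda}.$$

This bounds the expected number of repaired faults by $\lambda\mathcal C+T\epsilon^2/\lambda^3$. At most one fault remains at the end. Therefore

$$\epsilon\Big(\frac T{2D}-\mathcal C\Big)\le2\lambda\mathcal C+\frac{T\epsilon^2}{\lambda^3}+1.$$

By (9), $\mathcal C\ge\epsilon T/(12\lambda D)$.

Following the key clears every fault before the next visit to the root, so $J\le\epsilon$. Since $\lambda D\le1/24$, the Bayesian regret is at least

$$\frac{\epsilon T}{24\lambda D}=\Omega\big(\kappa^3\sqrt{SAT/\iota_0}\big).$$

This proves (a) when $\kappa^2\ge H$. ∎

### C.5 Proof of Theorem 2(b)

We keep the sensor of Section C.1 and redefine the other symbols. Put

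$$m=\lfloor S/6\rfloor,\qquad T'=\lfloor T/2\rfloor,\qquad N=\Big\lceil\frac{8T'}{mA}\Big\rceil,\qquad\epsilon=\frac1\gamma\sqrt{\frac m{24N}}.$$

The hypotheses give $N\le T'/(4m)$, $\epsilon\le\gamma/2$ and $\epsilon=\Theta(\kappa S\sqrt{A/T})$.

**The model.** There are $m$ question positions and $m$ answer positions. The process starts at a uniform question with $z=0$.

- From question $i$ under action $a$, it moves at no cost to a uniform answer $j$. There, $z=1$ with probability $\frac12+\epsilon u_{iaj}$ and $z=2$ otherwise. The numbers $u_{iaj}\in[-1,1]$ are unknown.
- At an answer, each action names a guess in $\{1,2\}$, and both guesses are available. The cost is $1$ if the guess differs from $z$, and $0$ otherwise. The process then restarts.

A restart occurs within two steps, so the model is in $\Theta_4\subseteq\Theta_H$.

Since $\epsilon\le\gamma/2$, the best guess is $y$ when $y\ne0$. When $y=0$, it is determined by the sign of $u_{iaj}$. So the least expected cost of a round that begins with $(i,a)$ is

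$$\mu\Big(\frac32-\epsilon U_{ia}\Big),\qquad\text{where }U_{ia}=\frac1m\sum_j|u_{iaj}|.$$

Let $N_{ia}$ count the plays of $(i,a)$ in the $T'$ complete rounds. Then

$$\mathbb E[R_T]\ge\mu\epsilon\,\mathbb E\sum_{i,a}N_{ia}\Big(\max_{a'}U_{ia'}-U_{ia}\Big)-1.\tag{11}$$

**The prior.** Let $n=\lceil\log_2m\rceil$. Consider the two laws of $\cos\phi$, where $\phi\in[0,\pi]$ has density $(1\pm\cos2n\phi)/\pi$. Their moments of order below $2n$ agree, because $\cos^l\phi$ is a cosine polynomial of degree $l$. Since

$$\int_0^\pi|\cos\phi|\cos2n\phi\,d\phi=\frac{2(-1)^{n+1}}{4n^2-1},$$

their mean absolute values differ by $\delta=4/(\pi(4n^2-1))$. Call the law with the larger mean absolute value $\nu_1$, and the other $\nu_0$.

For each $i$, independently choose a uniform action $a_i^*$. Draw the $u_{iaj}$ independently, from $\nu_1$ if $a=a_i^*$ and from $\nu_0$ otherwise.

**Samples from one pair.** We claim that the laws of the first $N$ outcomes $(j,y)$ of a pair $(i,a)$ under $\nu_0$ and under $\nu_1$ are within $1/8$ in total variation.

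Given $j$ and $u=u_{iaj}$, the law of $y$ has the form $P(y)(1+u\varphi(y))$. Here $P$ is the law at $u=0$, $\mathbb E_P[\varphi]=0$ and $\mathbb E_P[\varphi^2]\le6\gamma^2\epsilon^2=m/(4N)$. If answer $j$ occurs $k_j$ times, its readings have density

$$\sum_{I\subseteq[k_j]}\mathbb E_\nu\big[u^{|I|}\big]\prod_{r\in I}\varphi(y_r)$$

with respect to $P^{\otimes k_j}$. The products are orthogonal, and the coefficients under $\nu_0$ and $\nu_1$ agree for $|I|<2n$. So the two laws of these readings have total variation at most

$$\Big(\sum_{l\ge2n}\binom{k_j}l\Big(\frac m{4N}\Big)^l\Big)^{1/2}.$$

Given the sequence of answers, the readings at different answers are independent. Also $\mathbb E\binom{k_j}l\le(N/m)^l$. Summing over $j$ and using Jensen's inequality, the total variation is at most

$$m\Big(\sum_{l\ge2n}4^{-l}\Big)^{1/2}\le\frac2m\le\frac18.$$

**The regret.** Fix $i$. Compare the prior with the variant in which all entries of question $i$ come from $\nu_0$. In that variant $\sum_a\mathbb E[N_{ia}]=T'/m$. By Markov's inequality, the average over $a$ of $\mathbb P(N_{ia}>N)$ is at most $1/8$.

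Generate the outcomes of every pair in advance. The event $\{N_{ia}>N\}$ depends on the outcomes of $(i,a)$ only through the first $N$. These are independent of the other outcomes, whose law is the same in the variant as under $a_i^*=a$. By the claim, $\mathbb P(N_{ia_i^*}>N)\le1/4$ under the prior.

Two further events each fail with probability at most $1/8$:

- Question $i$ occurs in at least $T'/(2m)$ complete rounds. This follows from Chebyshev's inequality.
- For every $a$, $U_{ia}$ is within $\delta/4$ of its conditional mean given $a_i^*$. By Hoeffding's inequality this fails with probability at most $2Ae^{-m\delta^2/8}$, which is at most $1/8$ because $S\ge c_0\iota_0^5$.

So with probability at least $1/2$, at least $T'/(4m)$ plays at question $i$ have a gap of at least $\delta/2$ in (11). Summing over $i$ gives

$$\mathbb E[R_T]\ge\frac{\mu\epsilon\delta T'}{16}-1=\Omega\Big(\frac{\kappa S\sqrt{AT}}{\log^2S}\Big).\qquad∎$$

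## Appendix D. Other Proofs

**Proof of Proposition 1.** Take $x\ne0$ with $\sum_sx(s)\eta(\cdot|s)=0$. Summing over observations gives $\sum_sx(s)=0$. The normalized positive and negative parts of $x$ are therefore distributions $p$ and $q$ with disjoint supports and $\eta p=\eta q$.

Give equal prior weight to two models, in which the states are i.i.d. from $p$ and i.i.d. from $q$. Let one action cost $\mathbb 1(s\notin\operatorname{supp}p)$, and let all others cost $\mathbb 1(s\in\operatorname{supp}p)$. Both models satisfy Assumption 1 with $J=0$ and $v(b)=\min_ac(b,a)$. The observations are independent of the model. So each step has expected cost $1/2$, and no estimator is consistent. ∎

**Proof of Corollary 1.** Fix $\eta$ and $C$. There are finitely many deterministic $T$-step policies, and regret is bounded and linear in a mixture of them. By the minimax theorem, the best worst-case regret equals the supremum of the best Bayesian regret over finitely supported priors on $\Theta_H\times\mathcal S$. Theorem 1 bounds the latter. ∎
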